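# Forecast Errors and Exhaustive Search: Lower Bounds for Stable Local Energy Market Partitioning on Star Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal stable partition of a distribution grid is the cheapest division into local energy markets that no group of prosumers wants to leave. Vaishampayan and Kamgarpour compute it by enumerating all partitions. In this work, we determine how far this can be improved in the worst case. We use their cost model on an uncongested star with $n$ prosumers, active power only and no flexibility. Under the Strong Exponential Time Hypothesis, we show that no algorithm runs in time $n^{(1-\varepsilon)n}$, so the exponent of enumeration is optimal. Unconditionally, a shortlist built from the grid and the forecasts must, in the worst case, keep a $2^{-O(n)}$ fraction of all partitions. For a horizon of $T$ steps, we give an algorithm with running time $2^{nT+O(n)}$. Under the Exponential Time Hypothesis, its exponent is optimal up to an absolute constant for each fixed $T\ge 11$. Finally, the problem is $\Sigma_2^p$-complete with eight time steps and three erroneous forecast values. The lower bounds hold for every constant approximation ratio and for arbitrarily small relative forecast errors.

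**Index Terms**—Local energy markets, Cooperative game theory, Coalitional externalities, Computational complexity

## I. Introduction

### A. Motivation and related work

Prosumers who may form Local Energy Markets (LEMs) need not choose the partition favoured by the Distribution System Operator (DSO). Vaishampayan and Kamgarpour [1] therefore define the *optimal stable partition*, which minimizes total cost among partitions whose LEMs all have nonempty cores. They prove that a single LEM is the solution under perfect forecasts, strict self-consumption and single boundary nodes. For the general case they enumerate partitions, whose number can reach the Bell number, and suggest heuristics to shrink the search.

A large search space does not by itself make a problem hard, and [1] gives no reduction. It is thus open whether enumeration can be avoided. Two strands of literature bear on this question.

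**1. Computing coalition structures.** If a coalition's cost depends only on its members, dynamic programming finds an optimal partition in about $3^n$ steps [2]. For such games, the work [3] adds core constraints through cutting planes and shows that their separation is NP-complete. Games with externalities are treated in [4], where coalition values are supplied for each partition. In [1], all costs come from two short tables of prosumption data, so hardness does not follow from the number of values to be read. Among hardness results for stability, core existence in additive hedonic games is $\Sigma_2^p$-complete [5], and a logarithmic inapproximability bound is known for energy sharing under prescribed sharing rules [6]. Both use other stability notions.

**2. Sharing grid and imbalance costs.** The authors of [7] study stable partitions of energy communities that interact through cost-recovering tariffs. Imbalance cost sharing at given prices is studied in [8], [9]. The game in [9] always has a nonempty core, as do linear production games [10]. In [1], however, the imbalance price is recomputed for each partition. We show that this one feature produces superexponential complexity under standard hypotheses. Table I compares the settings.

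| Feature | [2] | [3] | [4] | [1] | **This work** |
|---|---|---|---|---|---|
| Core stability | ✗ | ✓ | ✗ | ✓ | ✓ |
| Externalities | ✗ | ✗ | ✓ | ✓ | ✓ |
| Costs from prosumption data | ✗ | ✗ | ✗ | ✓ | ✓ |
| Conditional superexponential lower bound for inputs of polynomial size | ✗ | ✗ | ✗ | ✗ | ✓ |

*TABLE I: Work on computing partitions*

### B. Contributions

Our main result is that the exponent of the exhaustive search in [1] is optimal under the Strong Exponential Time Hypothesis (Theorem IV.1). We add an unconditional bound on shortlists (Theorem IV.2), a faster algorithm for short horizons with a matching conditional lower bound (Theorem IV.3), and $\Sigma_2^p$-completeness (Theorem IV.4). All are proved on uncongested stars with active power and no flexibility, so the lower bounds also apply to the general problem.

The main new tool is a three-member LEM whose stability tests how everyone else is partitioned (Proposition III.2). We borrow the grouping of Boolean variables into large domains [11], [12], the Helly argument for core emptiness [13], and balanced collections [14].

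### C. Organization

Section II recalls the model. Section III analyzes stability under the imbalance tariff. Section IV states the complexity results and discusses their scope, and Section V concludes. Proofs are in Appendix A.

## II. Preliminaries

### A. Grid and cost model

Let $\mathcal M$ be a set of $n$ prosumers, with forecast injections $\hat U_i^t$ and realized injections $U_i^t$ for $t=1,\dots,T$. Throughout, we work in the following special case of [1].

**Assumption II.1.** (Passive star) The grid is a star centred at its point of common coupling. Injections are real and rational, there is no flexibility, and line and voltage limits never bind. The exchange tax and energy price are $\kappa_t=\lambda_0^t=1/2$, and the balancing price is $\alpha_0^{\Delta E}=1$.

With these prices, imports cost one per unit and exports earn nothing. Every nonempty set of prosumers is an LEM with one boundary node, so grid partitions are set partitions of $\mathcal M$. We call their parts *blocks*. Strict self-consumption is not imposed.

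Write $x_i^t=-U_i^t$ for the realized load and $e_i^t=U_i^t-\hat U_i^t$ for the forecast error. For any vector $z$, let $z(S)=\sum_{i\in S}z_i$. The energy bill and the imbalance charge of a block $F$ in a partition $P$ are

$$
b(F)=\sum_t\big(x^t(F)\big)^+,\qquad 
\beta^t(F;P)=\frac{|e^t(\mathcal M)|\,|e^t(F)|}{D^t(P)},\tag{1}
$$

where $D^t(P)=\sum_{F'\in P}|e^t(F')|$ and $0/0=0$. The coalition and partition costs of [1, Eq (7), (8)] become

$$
\phi(F;P)=b(F)+\sum_t\beta^t(F;P),\qquad 
\Phi(P)=\sum_{F\in P}b(F)+\sum_t|e^t(\mathcal M)|.\tag{2}
$$

### B. Stable partitions

When a nonempty set $S\subsetneq F$ leaves its block $F$, the partition becomes $P_S$, in which $F$ is replaced by $S$ and $F\setminus S$ [1, Case 2]. The deviation cost is $\hat\phi(S)=\phi(S;P_S)$.

**Definition II.1.** (Stability [1]) The core of $F\in P$ consists of all $y\in\mathbb R^F$ with $y(F)=\phi(F;P)$ and $y(S)\le\hat\phi(S)$ for every nonempty $S\subsetneq F$. A partition is *stable* if each block has a nonempty core. The least cost of a stable partition is denoted by $\Gamma^\star$.

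We fix arbitrary rational constants $\rho\ge1$ and $\eta\in(0,1]$ for the whole paper.

**Definition II.2.** (Approximation and accuracy) A *$\rho$-solution* is a stable partition with $\Phi(P)\le\rho\Gamma^\star$. An instance is *$\eta$-accurate* if $|e_i^t|\le\eta|\hat U_i^t|$ for all $i,t$.

### C. Complexity notions

Logarithms are binary, and $O^*(\cdot)$ hides factors polynomial in the input length. The Bell number $B_n=n^{(1-o(1))n}$ satisfies $B_n<(0.792n/\ln(n+1))^n$ [15]. Exhaustive search with a core test for each block takes time $O^*(B_n2^{O(n)})=O^*(n^{(1+o(1))n})$.

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $v$ variables has no $O^*(2^{cv})$ algorithm. The Strong ETH (SETH) states that for each $\varepsilon>0$ there is a $k$ such that $k$-SAT has no $O^*(2^{(1-\varepsilon)v})$ algorithm [16], [17].

## III. Stability under proportional cost recovery

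We first record the easy cases. They show that any hardness must come from the stability constraint.

**Proposition III.1.** (Grand coalition) Under Assumption II.1, the partition $\{\mathcal M\}$ minimizes $\Phi$. It is stable if at most two prosumers have forecast errors.

The proof is in Appendix A.1. With more errors, the stability of an LEM can depend on what outsiders do.

**Example 1.** In three perfectly forecast steps, the members of $J=\{1,2,3\}$ have loads $(2,-2,-2)$, $(-2,2,-2)$ and $(-1,-2,2)$. Prosumers 4 and 5 have no load. In a fourth step all realized loads vanish and the errors are $(1,1,-1,1,-1)$. Any single member of $J$ pays at least 2 on leaving. The other costs are in Table II.

| Partition | $\phi(J;P)$ | $\hat\phi(\{1,2\})$ | $\hat\phi(\{1,3\})$ | $\hat\phi(\{2,3\})$ |
|---|---|---|---|---|
| $\{J,\{4,5\}\}$ | $1$ | $2/3$ | $1$ | $0$ |
| $\{J,\{4\},\{5\}\}$ | $1/3$ | $2/5$ | $1$ | $0$ |

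*TABLE II: Costs for Example 1*

In the first row, adding the three pair constraints gives $2\le5/3$, so the core of $J$ is empty. In the second row, it contains $(1/3,0,0)$. Thus $J$ detects whether 4 and 5 share an LEM.

We now generalize the example. Let $A$ and $V$ be disjoint nonempty sets of *producers* and *consumers*. For $R\ge0$, put

$$
g(R)=\frac1{R+1}-\frac1{R+3}=\int_1^3\frac{du}{(R+u)^2}.\tag{3}
$$

**Definition III.1.** (Test) A test consists of a rational threshold $\theta\ge0$ and a nonempty list $E$ of vectors in $\mathbb Z^{A\cup V}$, each summing to zero. For a partition $Q$ of $A\cup V$, let $R_e(Q)=\sum_{F\in Q}|e(F)|$. Then $Q$ *passes* if $\sum_{e\in E}g(R_e(Q))\le\theta$.

**Proposition III.2.** (Enforcing tests) Take $r\in\{1,2\}$ tests with $m$ vectors in total. In polynomial time one can construct a number $K$ and an $\eta$-accurate instance satisfying Assumption II.1, with $T=m+4r+1$. Its prosumers are $A\cup V$ and $r$ further triples $J_1,\dots,J_r$. Writing $Q^+=Q\cup\{J_1,\dots,J_r\}$, the following hold.

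1. If $Q$ passes all tests and has exactly one producer per block, then $Q^+$ is stable and $\Phi(Q^+)<K/\rho$.
2. Every stable partition of cost below $K$ equals $Q^+$ for some $Q$ that passes all tests and has at least one producer per block.
3. The forecasts depend on the tests only through their lengths, their thresholds and the largest absolute entry of their vectors.

The proof is in Appendix A.2. Energy bills keep each triple together, and one extra time step destabilizes any larger block containing it. The triple then has a nonempty core exactly when its test is passed.

## IV. Complexity of optimal stable partitioning

### A. Long horizons

Max-$k$-SAT asks whether some assignment falsifies at most a given number of clauses in a set of clauses of width at most $k$. It contains $k$-SAT.

**Theorem IV.1.** (Optimality of exhaustive search) Let $0<\varepsilon<1$. Suppose that an algorithm finds a $\rho$-solution of every $\eta$-accurate instance under Assumption II.1 in time $O^*(n^{(1-\varepsilon)n})$. Then, for every fixed $k$, Max-$k$-SAT on $v$ variables can be solved in time $2^{(1-\varepsilon+o(1))v}$. In particular, SETH is false.

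The proof is in Appendix A.3. For each $k$, the horizon and all numerators and denominators in the reduction are polynomial in $n$.

A natural shortcut is to select candidate partitions from the grid and the forecasts, and to test only those. The next result limits this approach without any complexity hypothesis.

**Theorem IV.2.** (Size of shortlists) Under Assumption II.1, for every sufficiently large $n$ there are a forecast $\hat U$ with $T\le n^2$ and a family of at least $B_n2^{-O(n)}$ partitions with the following property. Each partition in the family is the only $\rho$-solution for some $\eta$-accurate realization of $\hat U$.

The proof is in Appendix A.4. At zero error, one candidate suffices by Proposition III.1. At any positive tolerance, $n^{(1-o(1))n}$ candidates can be necessary.

### B. Short horizons

For short horizons, enumeration can be beaten. Blocks interact only through the numbers $D^t(P)$. These are known once each prosumer is labelled with the sign of its block's error at each step. Algorithm 1 enumerates such labels and then applies the recursion of [2].

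**Algorithm 1:** Optimal stable partitioning by sign enumeration

1. For each $s\in\{-1,1\}^{n\times T}$:
   - (a) Set $D_t=\sum_i s_i^te_i^t$ for all $t$.
   - (b) Call a nonempty set $F$ *compatible* if, for every $t$, its members share one sign $s_F^t$ and $0\le s_F^te^t(F)\le D_t$.
   - (c) Test the core of each compatible $F$ by linear programming. In (1), use the denominator $D_t$ for $F$, and $D_t-|e^t(F)|+|e^t(S)|+|e^t(F\setminus S)|$ for a deviation $S$. *Accept* $F$ if the program is feasible.
   - (d) Set $f(\emptyset)=0$ and $f(X)=\min\{b(F)+f(X\setminus F): F\subseteq X\text{ accepted}\}$, with $\min\emptyset=\infty$.
2. Return a partition attaining the least $f(\mathcal M)$ over all $s$.

**Theorem IV.3.** (Dependence on the horizon) Let Assumption II.1 hold.

1. Algorithm 1 finds an optimal stable partition in time $O^*(2^{nT+O(n)})$.
2. Under ETH, there is an absolute constant $\delta>0$ with the following property. For no fixed $T\ge11$ can $\rho$-solutions of $\eta$-accurate instances be found in time $O^*(2^{\delta nT})$. Nor can they be found in time $O^*(n^{\delta n})$ on instances with $T\le\log n$.

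The proof is in Appendix A.5. Under ETH, the transition therefore occurs at a logarithmic horizon. Time $n^{o(n)}$ suffices when $T=o(\log n)$, but not when $T$ may reach $\log n$.

### C. Three forecast errors

Proposition III.1 solves the problem when two prosumers have errors. A third makes it complete for the second level of the polynomial hierarchy.

**Theorem IV.4.** (Three errors) Under Assumption II.1, with numbers given in binary, deciding whether $\Gamma^\star$ is at most a given value is $\Sigma_2^p$-complete, and finding a $\rho$-solution is $\Sigma_2^p$-hard. Both statements hold for $\eta$-accurate instances with $T=8$ and exactly three nonzero errors $e_i^t$.

The proof is in Appendix A.6. Consequently, unless $\mathrm{NP}=\Sigma_2^p$, no mixed-integer linear program constructible in polynomial time computes $\Gamma^\star$.

### D. Discussion

On these instances, the hardness is caused by the tariff. Suppose that the DSO instead charged the signed amount $\operatorname{sign}(e^t(\mathcal M))\,e^t(F)$, as in single-price settlement. This recovers the same total and is additive over members. The allocation $y'$ in Appendix A.1 then shows that the grand coalition is always stable.

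Our bounds concern the worst case, exact cores and the deviation rule of [1]. The gains from deviating are small compared with stand-alone bills, so startup costs could remove them. The reductions for Theorems IV.3 and IV.4 use exponentially large numbers. A bus of high degree is needed for superexponential growth, since a tree of bounded degree has only exponentially many partitions in its number of nodes. Algorithm 1 requires real errors and does not cover reactive power.

## V. Conclusion

On uncongested stars with active power and no flexibility, the DSO's own partitioning problem is trivial. Requiring stability under proportional imbalance charges makes it $\Sigma_2^p$-complete and, under SETH, makes the exponent of exhaustive search optimal. Short horizons admit a faster algorithm. It remains open whether reactive power errors force time $n^{\Omega(n)}$ already at a constant horizon.

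## Appendix A: Proofs

We use two conventions.

*Double covers.* Suppose that proper subsets $S_1,S_2,S_3$ of a block $F$ cover each member exactly twice. Adding their core constraints shows that a nonempty core requires

$$
\hat\phi(S_1)+\hat\phi(S_2)+\hat\phi(S_3)\ge2\phi(F;P).\tag{A.1}
$$

*Two kinds of steps.* In an *exact step*, we prescribe loads and the errors vanish. In an *error step*, we prescribe errors and set every forecast to $\hat U_i^t=-L_0$, where $L_0=\lceil\max_{i,t}|e_i^t|/\eta\rceil$. The resulting instance is $\eta$-accurate.

In an error step, all loads $L_0-e_i^t$ are nonnegative. Hence the step adds to $b(S)$ a sum of constants, one per member of $S$. These terms only translate each core, and together they add a constant $\Lambda\ge0$ to $\Phi$. In Appendices A.2 and A.6 we omit them from $b$, $\phi$ and $\hat\phi$, but keep $\Lambda$ in $\Phi$. Note that $\Lambda$ does not depend on the exact steps.

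### A.1 Proof for Proposition III.1

Optimality follows from the subadditivity of $(\cdot)^+$. For stability, take the dual-price allocation $y'$ of [10] and a proportional allocation $y''$:

$$
y'_i=\sum_{t:\,x^t(\mathcal M)>0}x_i^t,\qquad y''_i=\sum_t\frac{|e^t(\mathcal M)|\,|e_i^t|}{\sum_j|e_j^t|}.
$$

Then $y'(S)\le b(S)$, with equality for $S=\mathcal M$. A set $S$ contains none, one or both of the prosumers with errors. In each case, (1) shows that its total imbalance charge equals $y''(S)$. Thus $y'+y''$ lies in the core. ∎

### A.2 Proof for Proposition III.2

**Construction.** Let the tests be $(E_h,\theta_h)$ and let $n=|A|+|V|+3r$. Set

$$
L_1=n(\lceil\theta_1\rceil+2m),\qquad L_2=n(\lceil\theta_2\rceil+2m+2nL_1),\qquad \sigma_h=\theta_h+\frac{2L_h}{n},
$$

where $L_2$ is used only if $r=2$. Write $j_1,j_2,j_3$ for the members of the triple under discussion. Unspecified entries are zero. For each $h$, there are the following error steps.

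- One *test step* for each $e\in E_h$, with errors $e$ on $A\cup V$ and $(1,1,-1)$ on $J_h$. The total error is $1$.
- One *isolation step*, with error $-L_h$ for $j_3\in J_h$ and $+L_h$ for all other prosumers. The total error is $(n-2)L_h$.

Put $C=\sum_t|e^t(\mathcal M)|+\sum_h\sigma_h$ and $K=2\rho(C+\Lambda)$. The exact steps are as follows.

- One *supply step*, with load $K$ for each consumer and $-nK$ for each producer.
- Three *binding steps* for each $h$, with loads $(K,-K,-K)$, $(-K,K,-K)$ and $(2\sigma_h-K,-K,K)$ on $J_h$.

There are $m+4r+1$ steps, and claim 3 is immediate. Since $K\ge2\sigma_h$, the bill of a set $S$ over the binding steps of $J_h$ is $K$ if $|S\cap J_h|=1$. It is $2\sigma_h$ if $S\cap J_h=\{j_1,j_3\}$, and zero otherwise.

**A necessary condition.** Let $F=J_h\cup X$ be a block of $P$, with $X\cap J_h=\emptyset$. Use the double cover

$$
S_1=F\setminus\{j_1\},\qquad S_2=\{j_1,j_3\},\qquad S_3=F\setminus\{j_3\}.
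$$

In exact steps other than its own binding steps, $J_h$ has no load. Therefore $\sum_ib(S_i)=2b(F)+2\sigma_h$. Define $\Delta^t=\beta^t(F;P)-\frac12\sum_i\beta^t(S_i;P_{S_i})$. Then

$$
\sum_i\hat\phi(S_i)-2\phi(F;P)=2\Big(\sigma_h-\sum_t\Delta^t\Big).\tag{A.2}
$$

By (A.1), stability requires $\sum_t\Delta^t\le\sigma_h$. We need four facts about $\Delta^t$.

(a) In every step, $\Delta^t\ge-\frac32|e^t(\mathcal M)|$, because each charge lies in $[0,|e^t(\mathcal M)|]$.

(b) In the isolation step of $J_h$, the denominators for $P$, $P_{S_1}$ and $P_{S_3}$ are $(n-2)L_h$, $(n-2)L_h$ and $nL_h$. The charges of $F,S_1,S_2,S_3$ are thus

$$
(|X|+1)L_h,\qquad |X|L_h,\qquad 0,\qquad \tfrac{n-2}{n}(|X|+2)L_h.
$$

Hence $\Delta^t=(|X|+2)L_h/n$.

(c) If the other triple is a block of $P$, then $\Delta^t=0$ in its isolation step. Indeed, every block of $P$ and of each $P_{S_i}$ has positive error. Each charge then equals the block's error, which is additive.

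(d) Suppose $P=Q^+$. In the test step of $e\in E_h$, put $R=R_e(Q)$. The charges of $F,S_1,S_2,S_3$ are $1/(R+1)$, $0$, $0$ and $2/(R+3)$, so $\Delta^t=g(R)$. In test steps of the other triple, $\Delta^t=0$.

For $P=Q^+$, facts (b)–(d) give

$$
\sigma_h-\sum_t\Delta^t=\theta_h-\sum_{e\in E_h}g(R_e(Q)).\tag{A.3}
$$

**Claim 2.** Let $P$ be stable with $\Phi(P)<K$. Splitting a triple leaves a block with exactly one of its members, at cost at least $K$. So each triple lies in one block. By the supply step, each consumer shares a block with a producer.

Suppose that $r=2$ and that the block of $J_2$ has $X\ne\emptyset$. By (a) and (b),

$$
\sum_t\Delta^t-\sigma_2\ge \frac{L_2}{n}-\theta_2-\frac32(m+nL_1)>0,
$$

which contradicts stability. So $J_2$, if present, is a block. If the block of $J_1$ has $X\neq\emptyset$, then (a)–(c) give

$$
\sum_t\Delta^t-\sigma_1\ge \frac{L_1}{n}-\theta_1-\frac32m>0,
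$$

again a contradiction. Thus $P=Q^+$, and every block of $Q$ has a producer. By (A.3), $Q$ passes all tests.

**Claim 1.** Every block of $Q^+$ has $b=0$. Hence each has $\phi\le C$, and $\Phi(Q^+)\le C+\Lambda<K/\rho$.

Consider a block $F\in Q$. Allocate $C$ to each consumer and the remainder of $\phi(F;Q^+)$ to the producer. A proper subset containing the producer misses a consumer, so it is allocated at most $\phi(F;Q^+)-C\le0$. A subset $S$ without the producer is allocated $C|S|\le K|S|\le\hat\phi(S)$. This allocation is in the core.

Now consider $J_h$, where $S_i=J_h\setminus\{j_i\}$. Let $\tau$ be the value of (A.2). By (A.3), $0\le\tau\le2\sigma_h$. Set

$$
y_{j_i}=\phi(J_h;Q^+)-\hat\phi(S_i)+\tau/3.
$$

Then $y(J_h)=\phi(J_h;Q^+)$ and $y(S_i)=\hat\phi(S_i)-\tau/3$. Moreover, $y_{j_i}\le\sum_t|e^t(\mathcal M)|+\sigma_h\le K\le\hat\phi(\{j_i\})$. So $y$ is in the core. ∎

### A.3 Proof for Theorem IV.1

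**Counting tests.** Take $m$ integer vectors with sum zero, and multiply each by $m$. Say that a vector $e$ *vanishes* on $Q$ if $R_e(Q)=0$. A vanishing vector contributes $g(0)=2/3$. Any other has $R_e(Q)\ge2m$ and contributes at most $1/(2m^2)$, so these contribute at most $1/2$ together. For an integer $s\ge0$, the test with threshold $2s/3+1/2$ is therefore passed exactly when at most $s$ vectors vanish.

**Reduction.** Take a formula on $v$ variables, with $v$ large. It has $O(v^k)$ clauses. We ask whether some assignment falsifies at most $s$ of them, where $s=O(v^k)$.

Let $\ell=\lfloor\log v-2\log\log v\rfloor$. Split the variables into $p=\lceil v/\ell\rceil$ groups of size $\ell$, adding dummy variables if necessary. Let $V$ be the set of groups and let $A=\{0,1\}^\ell$. Assignments are maps $f:V\to A$. They correspond to the partitions $Q_f$ with one producer per block, in which consumer $i$ joins producer $f(i)$.

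Write $\mathbf 1_i$ for a unit vector. Form a counting test with bound $s$ from these vectors:

- For each pair of distinct producers $a,a'$, take $s+1$ copies of $\mathbf 1_a-\mathbf 1_{a'}$.
- For each clause, let $i_1,\dots,i_c$ be the distinct groups that it involves. For each $(a_1,\dots,a_c)\in A^c$ falsifying it, take $\sum_{j=1}^c2^j(\mathbf 1_{i_j}-\mathbf 1_{a_j})$.

If two producers share a block, then $s+1$ vectors vanish and the test fails. On $Q_f$, no vector of the first kind vanishes. Before scaling, a vector of the second kind has sum

$$
\sum_{j:\,f(i_j)=a}2^j-\sum_{j:\,a_j=a}2^j
$$

on the block of $a$. By uniqueness of binary expansions, it vanishes exactly when $f(i_j)=a_j$ for all $j$. So the number of vanishing vectors equals the number of clauses falsified by $f$.

By Proposition III.2, a $\rho$-solution costs less than $K$ exactly when the required assignment exists. The instance has size $v^{O(k)}$, and

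$$
n=p+2^\ell+3=(1+o(1))\,v/\log v .
$$

Hence $n^{(1-\varepsilon)n}\le2^{(1-\varepsilon+o(1))v}$. ∎

### A.4 Proof for Theorem IV.2

Take $q=\lceil n/\log n\rceil$ producers and $p=n-q-3$ consumers. For each $f:V\to A$, form a counting test with $s=0$. Its vectors are $\mathbf 1_a-\mathbf 1_{a'}$ for all pairs of producers, and $\mathbf 1_i-\mathbf 1_a$ for all $i\in V$ and $a\ne f(i)$.

The only passing partition with a producer in every block is $Q_f$. By claims 1 and 2 of Proposition III.2, $Q_f^+$ is the only $\rho$-solution.

All these tests have $m=\binom q2+p(q-1)$ vectors, largest entry $m$ and threshold $1/2$. By claim 3, the instances share one forecast. The horizon is $m+5\le n^2$ for large $n$. The number of maps $f$ is

$$
q^p\ge\frac{(n/\log n)^n}{n^{q+3}}=(n/\log n)^n2^{-O(n)}\ge B_n2^{-O(n)},
$$

where the last step uses the bound from [15]. ∎

### A.5 Proof for Theorem IV.3

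**Part 1.** If every block of $P$ is compatible with $s$, then

$$
D^t(P)=\sum_{F\in P}s_F^te^t(F)=D_t.
$$

Step (c) then uses the true costs, so $P$ is stable exactly when all its blocks are accepted. Conversely, any partition has only compatible blocks under some $s$: give each prosumer the sign of its block's error, with $+1$ for zero. The algorithm therefore minimizes $\sum_Fb(F)$, and hence $\Phi$, over exactly the stable partitions. Each of the $2^{nT}$ iterations takes time $O^*(2^{O(n)})$.

**Part 2.** Under ETH, there is a $\delta_0>0$ such that Subset Sum with $N$ items has no $O^*(2^{\delta_0N})$ algorithm. This standard fact follows from the sparsification lemma [17] and the textbook reduction from 3-SAT, which uses two items per variable and per clause.

Arrange the items as nonnegative integers $w_{it}$ with $i\le p=\lceil N/\ell\rceil$ and $t\le\ell$, padding with zeros. The integer $\ell\ge1$ is chosen below. Let $W\ge1$ be their sum and let $c\in[0,W]$ be the integer target. Put

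$$
V=\{1,\dots,p\},\qquad A=\{0,1\}^\ell,\qquad H=50W^2,\qquad R_0=2^\ell H.
$$

For each $s\in\{-1,1\}$, define a test with $\ell$ vectors. In vector $t$, consumer $i$ has entry $sw_{it}$ and producer $a$ has entry $(2a_t-1)H$. We add $-s\sum_iw_{it}$ to the entry of the all-zero producer, so that the sum is zero. The threshold is

$$
\theta_s=\ell g(R_0)+g'(R_0)(2sc-1).
$$

By (3), $g$ is convex and decreasing, and $|g'(R_0)|\le2g(R_0)/R_0$. In particular, $\theta_s\ge0$.

For a fixed test, write $R_0+d_t$ for the value of $R_e(Q)$ at vector $t$. On $Q_f$, the blocks with positive sum are those whose producer has $a_t=1$. The value $R_e$ is twice their total, so

$$
d_t=2s\sum_iw_{it}f(i)_t.\tag{A.4}
$$

*Suppose that $\sum_{i,t}w_{it}f(i)_t=c$ for some $f$.* Then $\sum_td_t=2sc$ and $\sum_td_t^2\le4W^2$. Also $R_0+d_t\ge R_0/2$. For $R\ge R_0/2$, Eq (3) gives

$$
g''(R)\le96\int_1^3\frac{du}{(R_0+u)^4}\le\frac{48|g'(R_0)|}{R_0}.
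$$

By Taylor's theorem and $R_0\ge100W^2$,

$$
\sum_tg(R_0+d_t)\le\ell g(R_0)+2sc\,g'(R_0)+\frac{96W^2}{R_0}|g'(R_0)|\le\theta_s.
$$

So $Q_f$ passes both tests.

*Conversely, suppose that $Q$ passes both tests and has a producer in every block.* Convexity gives $g(R_0+d_t)\ge g(R_0)+g'(R_0)d_t$. Since $g'(R_0)<0$, passing implies

$$
\sum_td_t\ge2sc-1\ge-2W-1.\tag{A.5}
$$

The triangle inequality gives $d_t\le2\sum_iw_{it}$. If two producers share a block, this bound drops by $2H$ at a coordinate where they differ. Then $\sum_td_t\le2W-2H$, contradicting (A.5). So $Q=Q_f$ for some $f$. By (A.4) and (A.5) for both signs, the integer $\sum_{i,t}w_{it}f(i)_t$ is within $1/2$ of $c$, and hence equals $c$.

By Proposition III.2, a $\rho$-solution decides the Subset Sum instance. Here $n=p+2^\ell+6$ and $T=2\ell+9$.

- For fixed $T\ge11$, take $\ell=\lfloor(T-9)/2\rfloor\ge T/12$, adding an all-zero step if needed. Then $nT\le12N+O(1)$.
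- For the second statement, take $\ell=\lfloor(\log N)/4\rfloor$. Then $T\le\log n$ for large $N$, and $n\log n\le(4+o(1))N$.

Both reductions take polynomial time, so $\delta=\delta_0/13$ suffices. ∎

### A.6 Proof for Theorem IV.4

**Membership.** Guess $P$ and check its cost. By Helly's theorem, the core of a block $F$ is nonempty exactly when every collection of at most $|F|+1$ of its constraints is feasible (compare [13]). Each such collection can be checked in polynomial time. So the problem is in $\Sigma_2^p$.

**Construction.** The following problem is $\Sigma_2^p$-complete [18]. Given $w\in\mathbb N^p$, $a\in\mathbb N^k$ and $c\in\mathbb N$ in binary, decide whether

$$
\exists z\in\{0,1\}^p\ \ \forall\xi\in\{0,1\}^k:\quad w\cdot z+a\cdot\xi\ne c.\tag{A.6}
$$

The prosumers are a triple $J=\{j_1,j_2,j_3\}$, a prosumer $d$, pairs $u_{i,0},u_{i,1}$ for $i\le p$, and $v_1,\dots,v_k$. Put

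$$
G=1+\sum_iw_i+\sum_la_l,\qquad c'=pG+c,\qquad\mu=\sum_{i=1}^p3^i.
$$

Define weights $\omega(u_{i,\zeta})=G+\zeta w_i$ and $\omega(v_l)=a_l$, with $\omega=0$ elsewhere.

Step 8 is an error step, with errors $(1,1,-1)$ on $J$ and zero elsewhere. Put $K=2\rho(1+\Lambda)$. Steps 1–7 are exact, with loads equal to $K$ times the entries of Table III. There, $Z$ is the largest sum of the positive entries in a row.

| Step | $j_1$ | $j_2$ | $j_3$ | $d$ | $u_{i,\zeta}$ | $v_l$ |
|---|---|---|---|---|---|---|
| 1 | $1$ | $-1$ | $-1$ | $0$ | $0$ | $0$ |
| 2 | $-1$ | $1$ | $-1$ | $0$ | $0$ | $0$ |
| 3 | $-1$ | $-1$ | $1$ | $0$ | $0$ | $0$ |
| 4 | $-Z$ | $-Z$ | $-Z$ | $-\mu$ | $3^i$ | $\mu+1$ |
| 5 | $-Z$ | $-Z$ | $-Z$ | $\mu$ | $-3^i$ | $0$ |
| 6 | $-c'$ | $0$ | $-Z$ | $-Z$ | $G+\zeta w_i$ | $a_l$ |
| 7 | $c'$ | $0$ | $-Z$ | $-Z$ | $-G-\zeta w_i$ | $-a_l$ |

*TABLE III: Loads in units of $K$*

Call $S$ *free* if $b(S)=0$. Otherwise $b(S)\ge K$. The table gives four facts.

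(i) If $|S\cap J|=1$, then $S$ is not free.

(ii) If $S$ contains $j_3$ and another member of $J$, then $S$ is free.

(iii) If $S\cap J=\{j_1,j_2\}$ and $d\notin S$, then $S$ is free exactly when $\omega(S)=c'$.

(iv) A nonempty $S$ disjoint from $J$ is free exactly when it consists of $d$ and one member of each pair.

For (iv), step 4 excludes every $v_l$. Steps 4 and 5 then require the numbers $3^i$ of the pair members in $S$ to sum to $\mu$ if $d\in S$, and to zero otherwise. Each power occurs at most twice, so uniqueness of ternary expansions gives the stated form. Such a set also pays nothing in steps 6 and 7, since it contains $d$.

**Yes-instances.** Let $z$ satisfy (A.6). Take the two blocks

$$
F'=\{d\}\cup\{u_{i,1-z_i}:i\le p\},\qquad F=\mathcal M\setminus F'.
$$

Both are free, so $\Phi=1+\Lambda<K/\rho$. The block $F'$ has cost zero, and the zero vector is in its core.

The block $F$ has cost 1. Allocate $(1,1,-1)$ to $J$ and zero to its other members. Every subset is allocated at most $2\le K$, so only free subsets $S$ need checking. If $S\cap J$ is $\emptyset$, $\{j_1,j_3\}$ or $\{j_2,j_3\}$, its allocation is zero. If $S\supseteq J$, its allocation and deviation cost both equal 1.

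By (i), only $S\cap J=\{j_1,j_2\}$ remains, and then (iii) gives $\omega(S)=pG+c$. By the choice of $G$, the set $S$ must contain all $p$ prosumers $u_{i,z_i}$. This gives $w\cdot z+a\cdot\xi=c$ for some $\xi$, contrary to (A.6). So the partition is stable.

**No-instances.** Suppose that (A.6) fails and that $\Phi(P)<K$. All blocks are free. By (i), one block $F$ contains $J$. By (iv), there is at most one other block, and $F$ contains every $v_l$ and at least one member of each pair. Choose $z$ with $u_{i,z_i}\in F$ for all $i$, and then $\xi$ with $w\cdot z+a\cdot\xi=c$. Define

$$
S_1=\{j_1,j_2\}\cup\{u_{i,z_i}:i\le p\}\cup\{v_l:\xi_l=1\},
$$

$$
S_2=\{j_1\}\cup(F\setminus S_1),\qquad S_3=F\setminus\{j_1\}.
$$

These sets cover each member of $F$ twice, and they are free by (ii) and (iii). Their deviation costs are $2/3$, $0$ and $0$, whereas $\phi(F;P)=1$. This violates (A.1), so $P$ is not stable.

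Thus $\Gamma^\star\le1+\Lambda<K/\rho$ if (A.6) holds, and $\Gamma^\star\ge K$ otherwise. Both hardness statements follow. ∎
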